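# Limits of Expansion Strategies in Consequence-Based Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consequence-based calculi for description logics leave it to a polynomial-time *expansion strategy* to decide when a context is reused. We ask whether the calculus of Bate et al. (2016) has a best strategy. If strategies may read the ontology and expansion has the lowest priority among the rules, the answer is unconditionally negative: every strategy is exponentially outperformed, on infinitely many $\mathcal{ELI}$ ontologies, by a strategy that agrees with it everywhere else. We also show that Horn-$\mathcal{ALC}$ subsumption can be decided in time polynomial in the input size and the length of the shortest run if and only if P = NP. Hardness holds already against strategies that just keep a fixed set of concept names in context cores. On the positive side, for Horn ontologies of size $N$ without existential restrictions on left-hand sides, satisfiability can be confirmed in time $N^{O(k)}$ whenever some run saturates with $k$ contexts and no clause with an empty head.

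## 1 Introduction

Ontologies are commonly written in *description logics* (DLs), and a central task of a DL reasoner is to determine which subsumptions between concepts an ontology entails. *Consequence-based calculi* do this by deriving clauses until nothing new follows. The approach began with $\mathcal{EL}$ (Baader, Brandt, and Lutz 2005) and Horn-$\mathcal{SHIQ}$ (Kazakov 2009). Simančík, Motik, and Horrocks (2014) turned it into a general framework, which Bate et al. (2016) extended to $\mathcal{SRIQ}$, and Tena Cucala, Cuenca Grau, and Horrocks (2018) to nominals.

In this framework, clauses are kept in *contexts*. Whenever an existential restriction must be satisfied, an *expansion strategy* selects an old or a new context for it. The eager strategy creates many specific contexts, and the cautious strategy creates a few general ones. Simančík, Motik, and Horrocks (2014) compare the two, and they bound the cost of reasoning in terms of the width and length of a decomposition. To our knowledge, it has not been asked whether there is a *best* strategy, one that is never much slower than any other.

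In Section 4 we show that there is none, assuming that strategies may read the input and that expansion has the lowest priority. Every strategy can be modified so that its cost drops from exponential to polynomial on infinitely many inputs and is unchanged on all others (Theorem 1). No complexity assumption is needed. As Section 3 explains, both reusing a context and declining to reuse it can be irreparable mistakes.

A reasoner could avoid such mistakes by restarting, or by using a different calculus. We therefore also ask whether any algorithm can match the best strategy chosen separately for each Horn input. This is possible if and only if P = NP (Theorem 2 and Corollary 2). The lower bound needs only *projection strategies*, which fix the concept names allowed in cores. Such a strategy can be exponentially faster than both the eager and the cautious strategy on one ontology (Corollary 1). Finally, we show that a restricted class of runs with few contexts can be matched without finding them (Theorem 3). Our lower bounds use Horn ontologies, so they apply to the full calculus too.

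Short proofs are known to be hard to find in resolution (Atserias and Müller 2020) and in DL calculi (Alrabbaa et al. 2020). In contrast, our short runs establish *non*-entailments, and they are short in whatever order inferences are made, provided expansion comes last. The closest work is by Feldman et al. (2020), who show that the existence of a short inductive invariant of a transition system is $\Sigma_2^p$-complete. For Theorem 2 we borrow their idea of enumerating assignments lexicographically, so that a witness bounds the reachable states. Their invariants are arbitrary CNF formulas. A context structure, however, must be built by the rules of the calculus, cannot split a context into cases, and must list the consequences of every state that it covers.

## 2 Preliminaries

**Horn Ontologies.** Let $B,B'$ be concept names (*names* for short), $C$ a possibly empty conjunction of names, and $S$ a role name. A *Horn ontology* is a finite set of the following axioms, each identified with the DL-clauses shown.

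| | Axiom | DL-clauses |
|---|---|---|
| H1 | $C\sqsubseteq B$ or $C\sqsubseteq\bot$ | $C(x)\to B(x)$ or $C(x)\to\bot$ |
| H2 | $C\sqsubseteq\exists S.B$ | $C(x)\to S(x,f(x))$ and $C(x)\to B(f(x))$ |
| H3 | $C\sqsubseteq\forall S.B$ | $C(x)\wedge S(x,z)\to B(z)$ |
| H4 | $\exists S.B\sqsubseteq B'$ | $S(z,x)\wedge B(x)\to B'(z)$ |

Each H2 axiom has its own function symbol $f$, whose role we denote by $S_f$. The filler may be $\top$, in which case the second clause is dropped. Conjunctions on right-hand sides abbreviate several axioms. This is a normal form of Horn-$\mathcal{ALC}$, and without $\bot$ it is a fragment of $\mathcal{ELI}$. An ontology is *forward* if it has no H4 axioms.

An *input* is a Horn ontology $\mathcal O$ with a query $A\sqsubseteq B$, where $B$ may be $\bot$. Its *size* $N$ is its number of symbols. We identify a name $B$ with the atom $B(x)$, and conjunctions with sets.

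**Context Structures.** A *context structure* is a graph whose edges $\langle u,v,f\rangle$ are labelled with function symbols. Each context $v$ has a set of atoms $\mathrm{core}_v$ and a set $\mathcal S_v$ of clauses $\Gamma\to\lambda$, where $\lambda$ is an atom or $\bot$. We write $\Gamma\to\lambda\mathrel{\hat\in}\mathcal S_v$ if $\mathcal S_v$ contains $\Gamma'\to\lambda$ or $\Gamma'\to\bot$ for some $\Gamma'\subseteq\Gamma$. Context $v$ *offers* an atom $\alpha$ if $\alpha\to\alpha\mathrel{\hat\in}\mathcal S_v$.

The *triggers* are the names occurring on left-hand sides and the atoms $S(y,x)$ with $S$ occurring in an H4 axiom. We write $\alpha[f]$ for $\alpha\{x\mapsto f(x),\,y\mapsto x\}$.

**Inference Rules.** On Horn ontologies, the calculus of Bate et al. (2016) reduces to the following rules.

- **Core.** For $\alpha\in\mathrm{core}_v$, add $\top\to\alpha$ to $\mathcal S_v$.
- **Hyper.** Given $\bigwedge_i\alpha_i\to\lambda$ in $\mathcal O$, a substitution $\theta$ fixing $x$, and clauses $\Gamma_i\to\alpha_i\theta$ in $\mathcal S_v$, add $\bigwedge_i\Gamma_i\to\lambda\theta$ to $\mathcal S_v$.
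- **Pred.** Given an edge $\langle u,v,f\rangle$, a clause $\bigwedge_i\alpha_i\to\lambda$ in $\mathcal S_v$ with $\lambda$ of the form $B(y)$ or $\bot$, and clauses $\Gamma_i\to\alpha_i[f]$ in $\mathcal S_u$, add $\bigwedge_i\Gamma_i\to\lambda[f]$ to $\mathcal S_u$.
- **Elim.** Remove a clause that is subsumed by another clause of its context.
- **Succ.** Suppose that $f(x)$ occurs in $\mathcal S_u$. Let $K_2$ contain the triggers $\alpha$ such that $\alpha[f]$ is a head in $\mathcal S_u$, and let $K_1$ contain those with $\top\to\alpha[f]\in\mathcal S_u$. The rule applies if there is no edge $\langle u,v,f\rangle$ such that $v$ offers all of $K_2\setminus\mathrm{core}_v$. Choose an old or new context $v$ with $\mathrm{core}_v\subseteq K_1$, add the edge $\langle u,v,f\rangle$, and add $\alpha\to\alpha$ to $\mathcal S_v$ for each $\alpha\in K_2\setminus\mathrm{core}_v$.

The first three rules apply only if their conclusion is not already present in the sense of $\hat\in$. (For Core, this convention prevents a loop with Elim after $\top\to\bot$ is derived.) The equality rules and the remaining instances of Pred yield only redundant clauses. Term orders have no effect on Horn clauses, so we omit them.

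**Runs and Strategies.** A *run* is a sequence of rule applications, or *steps*, starting from one context $q$ with core $\{A\}$ and clause $\top\to A$. A structure is *saturated* if no rule applies. A run is *finished* if its last structure is saturated or has $A\to B\mathrel{\hat\in}\mathcal S_q$. A run is *standard* if it applies Succ only when no other rule applies.

A *strategy* is a polynomial-time function that makes the choice in Succ, given $f$, $K_1$, and the current structure. We let it read the input too, as the cautious strategy does. The *eager* strategy returns the context with core $K_1$, creating it if necessary. The *cautious* strategy returns the context with core $\{B\}$ if the filler $B$ of $f$ is in $K_1$, and the context with the empty core otherwise.

## 3 Motivation

We next present the two constructions behind our lower bounds. Section 3.1 shows that a single decision can be costly either way. Section 3.2 shows that a good choice of cores can encode a satisfying assignment.

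### 3.1 Why Is Reuse a Dilemma?

$$
\begin{array}{lll}
A\sqsubseteq\exists S_1.B_1\quad(g_1) & A\sqsubseteq\forall S_1.B_0 & \exists S_1.B_1\sqsubseteq A_1\\
A_1\sqsubseteq\exists S_2.B_2\quad(g_2) & & \exists S_2.B_2\sqsubseteq A_2\\
A_2\sqsubseteq\forall S_2.B_1 & A_2\sqsubseteq\forall S_2.B_3 & \exists S_2.B_1\sqsubseteq A_3\\
A_3\sqsubseteq\forall S_2.B_4
\end{array}
$$

*Figure 1: Axioms Forcing a Choice, with Function Symbols $g_1$ and $g_2$*

Suppose that Figure 1 is part of an ontology in which all $B_i$ are triggers, and whose other axioms can start firing only from $B_3$, from $B_4$, or from $B_0$ and $B_2$ together. A standard run then begins with forced moves.

The first call to the strategy is for $g_1$ with $K_1=\{S_1(y,x),B_0,B_1\}$, and it must be answered with a new context $v$. Context $q$ then obtains $A_1$ by Pred. The second call is for $g_2$ with $K_1=\{S_2(y,x),B_2\}$, and the strategy has two options.

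- It can *merge*, that is, return $v$ again, provided it gave $v$ the empty core. Then $v$ offers both $B_0$ and $B_2$. It also derives $S_2(y,x)\wedge B_1(x)\to A_3(y)$, so $q$ obtains $A_2$ and $A_3$ before any further Succ step. The next call for $g_2$ has $K_1=\{S_2(y,x),B_1,B_2,B_3,B_4\}$.
- It can return a new context. Then $q$ obtains $A_2$ but not yet $A_3$. A third call is forced, for $g_2$ with $K_1=\{S_2(y,x),B_1,B_2,B_3\}$. The context returned offers $B_3$, and its core cannot contain $B_4$.

Each option produces a context that the other one avoids, and all contexts must be saturated. We shall make one of the two contexts start an exponentially long computation, which $B_4$ in a core cuts short. Which context does so will depend on a problem that the strategy has no time to solve.

### 3.2 Between Eager and Cautious

Let $\varphi$ be a CNF formula with $n$ variables and $m$ clauses of at most three literals. We identify assignments with numbers $0\le t<2^n$, where $t_1$ is the most significant bit.

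$$
\begin{aligned}
&A\sqsubseteq G_n\sqcap X_1^0\sqcap\dots\sqcap X_n^0 &&(1)\\
&\top\sqsubseteq\exists S.M_j\quad(f_j)\qquad X_j^b\sqsubseteq\forall S.Y_j^b &&(2)\\
&M_j\sqsubseteq L_{j-1}\sqcap X_j^1\sqcap R_{j+1}\qquad L_j\sqsubseteq L_{j-1} &&(3)\\
&L_j\sqcap Y_j^b\sqsubseteq X_j^b\qquad R_j\sqsubseteq R_{j+1}\sqcap X_j^0 &&(4)\\
&M_j\sqcap W\sqcap Y_j^0\sqsubseteq G_j\qquad G_{j-1}\sqcap Y_j^1\sqsubseteq G_j &&(5)\\
&C_c\sqsubseteq V\quad\text{for each clause }c\text{ of }\varphi &&(6)\\
&G_n\sqcap V\sqsubseteq\forall S.W\qquad G_n\sqcap V\sqcap X_1^1\sqcap\dots\sqcap X_n^1\sqsubseteq\bot &&(7)\\
&A\sqsubseteq P_1\qquad P_j\sqsubseteq P_{j+1}\qquad P_j\sqsubseteq\forall S.Q_j &&(8)\\
&L_j\sqcap Q_j\sqsubseteq P_j\qquad M_j\sqcap Q_j\sqsubseteq P_{j+1} &&(9)
\end{aligned}
$$

*Figure 2: Ontology $\mathcal O_\varphi$. Here $1\le j\le n$, $b\in\{0,1\}$, and $C_c$ is the conjunction of the names $X_j^b$ that falsify the literals of $c$.*

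In Figure 2, the names $X_j^b$ store an assignment, and the names $Y_j^b$ store that of the predecessor. The successor marked $M_i$ copies the bits before position $i$, sets bit $i$, and clears the rest. Name $V$ says that the assignment violates $\varphi$, and $G_n$ says that it was reached from $0$ by incrementing violating assignments. Thus, $A$ is unsatisfiable exactly when $\varphi$ is.

If $a$ satisfies $\varphi$, the enumeration never passes $a$. Each smaller assignment begins with $a_1\dots a_{d-1}0$ for some $d$ with $a_d=1$, so a context need only remember $d$ and its marker. Axioms (8) and (9) do not affect satisfiability, but they let a very simple strategy do this. If cores retain only the markers and those $Q_j$ with $a_j=1$, then $d$ is the least index of a $Q_j$ in the core.

## 4 Formalising the Results

We first state our results and then outline their proofs, which are given in full in the appendix.

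### 4.1 Definitions and Statements

Our first theorem shows that every strategy can be improved exponentially.

**Theorem 1 (Speed-Up).** *For each strategy $\sigma$, there exist a strategy $\sigma'$, a polynomial $p$, a constant $\varepsilon>0$, and an infinite set $\mathcal I$ of $\bot$-free Horn inputs such that $\sigma'$ agrees with $\sigma$ outside $\mathcal I$ and, for each input in $\mathcal I$ of size $N$,*

1. *every finished standard run with $\sigma$ has at least $2^{\varepsilon N}$ steps, and*
2. *every standard run with $\sigma'$ has at most $p(N)$ steps and seven contexts.*

Theorem 1 relies on decisions being irrevocable. A reasoner that can abandon runs could interleave all strategies, in the manner of Levin (1973). To cover such reasoners, Definition 1 introduces two benchmarks that are chosen separately for each input.

**Definition 1.** For a set $Z$ of triggers, the *projection strategy* $\sigma_Z$ returns the context with core $K_1\cap Z$, creating it if necessary. For a given input, $\mathrm{opt}$ is the least length of a finished run, with arbitrary choices in Succ. Moreover, $\mathrm{proj}$ is the minimum, over all $Z$, of the greatest length of a standard run with $\sigma_Z$.

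Clearly, $\mathrm{opt}\le\mathrm{proj}$. Theorem 2 shows that the two are small or large together on the ontologies of Figure 2.

**Theorem 2 (Gap).** *Ontology $\mathcal O_\varphi$ is forward, uses one role, and has size $O(n+m)$. For the query $A\sqsubseteq\bot$, the following holds.*

1. *If $\varphi$ is unsatisfiable, then so is $A$, and every finished run has at least $2^n$ steps.*
2. *If $\varphi$ is satisfiable, then so is $A$. Moreover, for some $Z$, every standard run with $\sigma_Z$ has $(n+m)^{O(1)}$ steps, at most $n^2+n+1$ contexts, and no clause with head $\bot$.*

**Corollary 1.** *There is a family of forward inputs on which $\mathrm{proj}$ is polynomial in $N$, whereas every finished standard run with the eager or the cautious strategy has $2^{\Omega(N)}$ steps.*

**Corollary 2.** *The following are equivalent:*

1. *P = NP;*
2. *some algorithm decides all Horn inputs in time polynomial in $N+\mathrm{opt}$;*
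3. *some algorithm decides all forward inputs with one role in time polynomial in $N+\mathrm{proj}$.*

*Moreover, under the Exponential Time Hypothesis (ETH), there are $\varepsilon>0$ and a polynomial $p$ such that no decision procedure for Horn inputs runs in time $O(2^{\varepsilon N})$ on those with $\mathrm{proj}\le p(N)$.*

The eager strategy decides all Horn inputs in time $2^{O(N)}$. Under ETH, the promise that a fast projection strategy exists can therefore improve only the constant in the exponent.

The short runs of Theorem 2 use a growing number of contexts. Theorem 3 shows that runs of this kind are no source of hardness when that number is bounded.

**Theorem 3 (Few Contexts).** *There is an algorithm that, given a forward input with query $A\sqsubseteq\bot$ and a number $k\ge1$, runs in time $N^{O(k)}$ and behaves as follows. It rejects if $A$ is unsatisfiable. It accepts if some run, of any length, ends in a saturated structure with at most $k$ contexts and no clause with head $\bot$.*

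### 4.2 An Outline of the Proofs

For Theorem 1, we connect Figure 1 to axioms that decide whether a word $w$ belongs to a language in P. Merging is then costly if the answer is no, and not merging is costly if it is yes. A strategy that always avoided the cost would decide the language in time $O(|w|^c)$, with $c$ depending on the strategy only. This contradicts the time hierarchy theorem.

For the first part of Theorem 2, we trace a derivation of $\bot$ backwards and find a separate clause for each assignment. For the second part, we bound the names that each context can receive and show that they never yield $\bot$.

For Theorem 3, we compute which sets of at most $k$ names can occur together. Such sets suffice because a set contained in none of $k$ given sets has a subset of size at most $k$ with the same property.

## 5 Conclusion and Future Work

We have shown that no expansion strategy is best for standard runs, even on $\mathcal{ELI}$ ontologies, and that the best choice for each Horn input can be matched exactly if P = NP. Our ontologies are artificial, so it remains to be seen whether projection strategies help in practice.

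Two theoretical questions also remain. We do not know whether Theorem 1 survives if a reasoner may delete superseded contexts. Nor do we know whether Theorem 3 has an analogue that allows H4 axioms or clauses with head $\bot$, assuming that all standard runs of some strategy are short and use $k$ contexts.

## A Preliminaries: Closures

In the following definitions, we treat $\bot$ as a name and assume $\exists S.\bot\sqsubseteq\bot$ for each role $S$.

Let $J$ be a set of names. The symbol $f$ of an axiom $C\sqsubseteq\exists S.B$ is *active* in $J$ if $C\subseteq J$. In that case, $J$ *passes* along $f$ the name $B$ and each $B'$ with $C'\sqsubseteq\forall S.B'$ in $\mathcal O$ and $C'\subseteq J$. Let $\mathrm{pass}_f(J)$ be the set of triggers so passed; it is empty if $f$ is inactive.

Let $\mathrm{cl}^0(H)=H$. We obtain $\mathrm{cl}^{s+1}(H)$ from $J=\mathrm{cl}^s(H)$ by adding

- the right-hand side of each H1 axiom whose left-hand side is contained in $J$, and
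- each $B'$ for which there are an axiom $\exists S_f.B\sqsubseteq B'$ and an $f$ active in $J$ with $B\in\mathrm{cl}^s(\mathrm{pass}_f(J))$.

Let $\mathrm{cl}(H)=\bigcup_s\mathrm{cl}^s(H)$ and $\mathrm{nxt}_f(H)=\mathrm{pass}_f(\mathrm{cl}(H))$. Both operators are monotone. Call $H$ *fatal* if $\bot\in\mathrm{cl}(H)$. As usual, $\mathcal O\models A\sqsubseteq B$ holds if and only if $\mathrm{cl}(\{A\})$ contains $B$ or $\bot$: all additions are sound, and otherwise unfolding the active symbols gives a tree countermodel.

Call $H$ *final* if H1 axioms alone derive $\bot$ from it. In a forward ontology, $H$ is fatal if and only if repeated applications of the operators $\mathrm{nxt}_f$ lead from it to a final set.

**Lemma 1.** *Suppose that a run adds $\Gamma\to\lambda$ to $\mathcal S_v$, and let $H$ be the set of names in $\mathrm{core}_v\cup\Gamma$.*

1. *If $\lambda$ is a name or $\bot$, then $\lambda\in\mathrm{cl}(H)$.*
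2. *If $\lambda$ contains $f(x)$, then $f$ is active in $\mathrm{cl}(H)$, and $\lambda$ is $S_f(x,f(x))$ or $B(f(x))$ for a name $B$ that $\mathrm{cl}(H)$ passes along $f$.*
3. *If $\lambda=S(y,x)$, then $\lambda\in\mathrm{core}_v\cup\Gamma$. If $\lambda=B'(y)$, then some axiom $\exists S.B\sqsubseteq B'$ has $S(y,x)\in\mathrm{core}_v\cup\Gamma$ and $B\in\mathrm{cl}(H)$.*
4. *If the clause comes by Pred along $\langle v,v',f\rangle$ from a clause of $v'$ with body $\Gamma'$, then the names in $\mathrm{core}_{v'}\cup\Gamma'$ lie in $\mathrm{nxt}_f(H)$. If that set has a role atom, it is $S_f(y,x)$, and $f$ is active in $\mathrm{cl}(H)$.*

*Moreover, for each edge $\langle v,v',f\rangle$, the names in $\mathrm{core}_{v'}$ lie in $\mathrm{nxt}_f$ of the names in $\mathrm{core}_v$.*

*Proof.* We use induction on the run. Core and Succ are immediate, and Hyper mirrors the definitions above. When an edge $\langle v,v',f\rangle$ is added, $\mathcal S_v$ contains $\top\to\alpha[f]$ for each $\alpha\in\mathrm{core}_{v'}$, so part 2 gives the last claim.

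For Pred, each $\alpha\in\mathrm{core}_{v'}\cup\Gamma'$ thus has an earlier clause in $v$ with head $\alpha[f]$ and body within $\Gamma$. Part 2 gives part 4, and part 1 follows from parts 1 and 3 for the premise in $v'$. If $f$ is inactive, that premise has head $\bot$ and shows that $\emptyset$ is fatal, so $H$ is fatal too. ∎

**Lemma 2.** *In a saturated structure, let $v$ offer all names in $H$. Then $H\to B\mathrel{\hat\in}\mathcal S_v$ for each $B\in\mathrm{cl}(H)$. Moreover, unless $H\to\bot\mathrel{\hat\in}\mathcal S_v$, each $f$ active in $\mathrm{cl}(H)$ labels an edge from $v$ to a context that offers all of $\mathrm{nxt}_f(H)$.*

*Proof.* We prove the first claim for $\mathrm{cl}^s(H)$ by induction on $s$, for all $v$ and $H$ at once. The case $s=0$ is trivial, as is the case $H\to\bot\mathrel{\hat\in}\mathcal S_v$. Otherwise, each name in $J=\mathrm{cl}^s(H)$ is the head of a clause in $\mathcal S_v$ with body within $H$. Since Hyper does not apply, the same holds for the names added by H1 axioms.

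Now let $f$ be active in $J$, and let $H'=\mathrm{pass}_f(J)$. Again by Hyper, $\mathcal S_v$ has clauses with bodies within $H$ for $S_f(x,f(x))$ and for each $B(f(x))$ with $B\in H'$. Since Succ and Core do not apply, some edge $\langle v,v',f\rangle$ leads to a context that offers all of $H'$, and also $S_f(y,x)$ if this is a trigger. For large $s$, this is the second claim.

Suppose that $B'$ is added because of $B\in\mathrm{cl}^s(H')$. By the induction hypothesis and Hyper, $\mathcal S_{v'}$ has a clause with head $B'(y)$ or $\bot$ and body within $H'\cup\{S_f(y,x)\}$. Since Pred does not apply, $H\to B'\mathrel{\hat\in}\mathcal S_v$. ∎

**Lemma 3.** *The length of a run is polynomially bounded in $N$, the number of contexts, and the number of distinct clauses added to each context.*

*Proof.* All rules preserve $\hat\in$, so Core, Hyper, and Pred add a clause to a context at most once. Each Succ step adds a new edge or a clause not yet present up to $\hat\in$, and it adds at most $N$ clauses. Each Elim step undoes one addition. ∎

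## B Proof of Theorem 1

We fix a strategy $\sigma$ and a language $\mathcal L\in\mathrm P$, to be chosen later. For each word $w$ of length $n\ge2$, we construct an ontology $\mathcal O_w$.

### B.1 Constructing the Ontology

**The Table.** The first block follows the simulation of polynomial time in alternating logarithmic space (Chandra, Kozen, and Stockmeyer 1981). Take a one-tape machine that decides $\mathcal L$ in polynomial time. For some $\ell=O(\log n)$, its computation on $w$ is a $2^\ell\times2^\ell$ table over a fixed alphabet, with columns counted modulo $2^\ell$. Row $0$ is the initial configuration. For $t>0$, entry $(t,i)$ is a fixed function $\delta$ of the entries $(t-1,i+d)$ with $d\in\{-1,0,1\}$. We may assume that entry $(2^\ell-1,0)$ is the symbol *yes* if $w\in\mathcal L$, and the symbol *no* otherwise.

We represent $(t,i)$ with two names per bit, and we use the following axioms.

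- Name $\mathit{Run}$ implies the bits of $(2^\ell-1,0)$.
- Each 1-bit of $t$ implies $\mathit{Pos}$, and $\mathit{Pos}\sqsubseteq\exists T_d.\top$ for each $d$.
- The usual $O(\ell^2)$ H3 axioms, all with nonempty left-hand sides, pass the bits of $(t-1,i+d)$ along $T_d$.
- For all symbols $s,s',s''$, we have $\exists T_d.F_s\sqsubseteq F_{s,d}$ and $F_{s,-1}\sqcap F_{s',0}\sqcap F_{s'',1}\sqsubseteq F_{\delta(s,s',s'')}$.
- The right $F_s$ follows from the bits of $(0,i)$ by $n+O(\ell)$ H1 axioms, where the blank columns are described by $O(\ell)$ bit prefixes.

By induction on $t$, the closure of the bits of $(t,i)$ contains $F_s$ exactly for the entry $s$ at that position. The block has $O(\log n)$ names and can be built in time $O(n^2)$. Let $r=O(n\log n)$ be its size.

**The Counter.** The second block decrements an $r$-bit number stored in the *digit names* $D_j^b$, with $j=1$ least significant. For $1\le j\le r$ and $b\in\{0,1\}$, it contains

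$$
\begin{gathered}
D_1^b\sqsubseteq E_1^0\qquad E_j^0\sqcap D_j^0\sqsubseteq E_{j+1}^0\qquad D_j^1\sqsubseteq E_{j+1}^1\qquad E_j^1\sqsubseteq E_{j+1}^1\\
E_j^0\sqcap D_j^b\sqsubseteq\forall U.D_j^{1-b}\qquad E_j^1\sqcap D_j^b\sqsubseteq\forall U.D_j^b\\
E_{r+1}^1\sqsubseteq\exists U.\top\quad(h)\qquad E_{r+1}^0\sqsubseteq\mathit{End}\qquad\exists U.\mathit{End}\sqsubseteq\mathit{End}.
\end{gathered}
$$

The following properties hold for each set $H$ of digit names.

- **C1.** If $H$ spells a number $t>0$, then $\mathrm{nxt}_h(H)$ spells $t-1$. Hence $\mathit{End}\in\mathrm{cl}(H)$ whenever $H$ spells a number.
- **C2.** If $H$ has no digit at some position, then neither does $\mathrm{nxt}_h(H)$. Hence $\mathit{End}\notin\mathrm{cl}(H)$.
- **C3.** If $H$ contains all $2r$ digit names, then $\mathrm{nxt}_h(H)=H$.

**The Links.** Ontology $\mathcal O_w$ consists of Figure 1, the two blocks, and the following axioms, for all $j$ and $b$:

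$$
\begin{gathered}
B_3\sqsubseteq\mathit{Run}\qquad B_3\sqcap F_{\mathit{yes}}\sqsubseteq\mathit{Go}\qquad \mathit{Go}\sqsubseteq D_j^1\\
B_0\sqcap B_2\sqsubseteq\mathit{Run}\qquad B_0\sqcap B_2\sqcap F_{\mathit{no}}\sqsubseteq\mathit{Go}\qquad B_4\sqsubseteq D_j^b.
\end{gathered}
$$

Its size is $N=\Theta(r)$. The query is $A\sqsubseteq B_0$. It is not entailed, so every finished run ends in a saturated structure.

### B.2 The Lower Bound

**Lemma 4.** *Suppose that, at some point of a finished run on $\mathcal O_w$, a context $v$ offers a set $H\subseteq\{B_0,\dots,B_3\}$ with $\mathit{Go}\in\mathrm{cl}(H)$, and that all names in $\mathrm{core}_v$ are among $B_0,\dots,B_3$. Then the run has at least $2^r-1$ steps.*

*Proof.* Context $v$ still offers $H$ at the end. By C1 and Lemma 2, the run derives a clause $\Gamma\to\mathit{End}(x)$ in $v$ with $\Gamma\subseteq H$. The digit names in the closure of its body and core are among those of $2^r-1$.

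Now consider any derived clause with head $\mathit{End}(x)$ for which these digit names are among those of some $t>0$. The closure does not contain $E_{r+1}^0$, and $\mathit{End}$ is never passed to a successor. By Lemma 1, the clause therefore came by Pred along an $h$-edge, from a clause with head $\mathit{End}(y)$ in a context $v'$. That premise came by Hyper from a clause $\Gamma'\to\mathit{End}(x)$ of $v'$ whose body it contains.

By Lemma 1(4) and C1, the names in $\mathrm{core}_{v'}\cup\Gamma'$ are digit names of $t-1$. By Lemma 1(1) and C2, they spell $t-1$ completely. Iterating, we find for each $t<2^r-1$ a clause with head $\mathit{End}(x)$ whose body and core spell $t$. These clauses were added in distinct steps. ∎

Every finished standard run begins as described in Section 3.1. The structure at the first call is unique, and the structure at the second call is determined by the first answer. Whether $\sigma$ merges thus depends on $w$ only.

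If $\sigma$ merges and $w\notin\mathcal L$, then Lemma 4 applies to the merged context with $H=\{B_0,B_2\}$. If $\sigma$ does not merge and $w\in\mathcal L$, it applies to the context returned by the third call with $H=\{B_3\}$. In both cases we call $w$ *bad*. For bad $w$, every finished standard run has at least $2^r-1=2^{\Omega(N)}$ steps.

To determine whether $\sigma$ merges, it suffices to build $\mathcal O_w$, simulate a constant number of steps, and call $\sigma$ twice. This takes time $O(n^c)$, where $c$ depends on $\sigma$ but not on $\mathcal L$. By the time hierarchy theorem (Hartmanis and Stearns 1965), we can choose $\mathcal L\in\mathrm P$ that is not decidable in time $O(n^c)$. Then infinitely many words are bad, since finitely many errors could be corrected by a table. We let $\mathcal I$ consist of the inputs for the bad words.

### B.3 The Faster Strategy

Membership in $\mathcal I$ is decidable in polynomial time: read $w$ off the axioms for row $0$, rebuild $\mathcal O_w$, and test whether $w$ is bad. Outside $\mathcal I$, strategy $\sigma'$ calls $\sigma$. On $\mathcal I$, it acts as follows.

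- For the three function symbols of the table, it returns one reserved context $v_T$ with the empty core.
- If $w\in\mathcal L$, it answers the first two calls with another context $v$ with the empty core.
- It answers all remaining calls eagerly.

Consider a standard run with $\sigma'$. Symbols $g_1$ and $g_2$ occur only in $q$, so Section 3.1 determines the contexts chosen for them.

If $w\in\mathcal L$, these are $v$, which receives the names $B_0,B_1,B_2$, and a context with core names $B_1,\dots,B_4$. If $w\notin\mathcal L$, they are four contexts, whose core names are $\{B_0,B_1\}$, $\{B_2\}$, $\{B_1,B_2,B_3\}$, and $\{B_1,\dots,B_4\}$. Context $v_T$ receives only atoms of the table.

By Lemma 1, the only one of these contexts that can derive a digit name is the one with $B_4$ in its core. It derives all digit names with empty bodies before Succ is applied to it. By C3, symbol $h$ then leads to one further context, which is its own $h$-successor.

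Including $q$, there are at most seven contexts. In each, clause bodies are drawn from $O(\log n)$ atoms, so only polynomially many clauses can be added. Lemma 3 completes the proof. ∎

## C Proof of Theorem 2

The claims about the form of $\mathcal O_\varphi$ are clear from Figure 2. We write $\mathrm{nxt}_i$ for $\mathrm{nxt}_{f_i}$.

### C.1 The Lower Bound

No other name depends on the $P_j$ and $Q_j$, so in this subsection we delete these from all sets. Let $H_0=\{A\}$. For $t>0$, let $i(t)$ be the position of the last 1 in $t$, and let $H_t$ consist of $M_{i(t)}$, $W$, and the $Y$-names that spell $t-1$. Axioms (1)–(7) give the following facts.

- **F1.** The $X$-names in $\mathrm{cl}(H_t)$ spell $t$. This closure contains $G_n$, and it contains $V$ if and only if $t$ violates $\varphi$.
- **F2.** For $t<2^n-1$, the set $\mathrm{nxt}_{i(t+1)}(H_t)$ is $H_{t+1}$ if $t$ violates $\varphi$, and $H_{t+1}\setminus\{W\}$ otherwise. For all other pairs $t,i$, we have $G_n\notin\mathrm{cl}(\mathrm{nxt}_i(H_t))$.
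- **F3.** If $G_n\notin\mathrm{cl}(H)$, then $H$ is not fatal. Indeed, $H$ is not final and does not pass $W$, so the closures of its successors also lack $G_n$.

Hence $H_t$ is fatal if and only if no $t'\ge t$ satisfies $\varphi$. In particular, $A$ is satisfiable if and only if $\varphi$ is.

**Lemma 5.** *For $t>0$, each fatal $H\subseteq H_t$ contains all $Y$-names of $H_t$.*

*Proof.* We use downward induction on $t$, and first show that $\mathrm{cl}(H)$ contains all $X$-names of $t$. If $t=2^n-1$, then $H$ is final by F2 and F3, which gives the claim. Otherwise $H$ is not final, so $\mathrm{nxt}_{i(t+1)}(H)$ is a fatal subset of $H_{t+1}$. By the induction hypothesis it contains all $Y$-names of $H_{t+1}$, which again gives the claim.

For $j<i(t)$, the $X$-name at position $j$ requires the $Y$-name at that position. For $j\ge i(t)$, the $Y$-name is required for $G_n$, which is in $\mathrm{cl}(H)$ by F3. ∎

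**Lemma 6.** *If a run derives $\Gamma\to\bot$ in a context $v$ with $\mathrm{core}_v\cup\Gamma\subseteq H_t$, then it has at least $2^n-t$ steps.*

*Proof.* If $t<2^n-1$, then $H_t$ is not final. The clause therefore came by Pred, along some $\langle v,v',f_i\rangle$, from a clause $\Gamma'\to\bot$. By Lemma 1, $\mathrm{core}_{v'}\cup\Gamma'$ is a fatal subset of $\mathrm{nxt}_i(H_t)$. By F2 and F3, it is contained in $H_{t+1}$.

Iterating gives such a clause for each $t'\ge t$. By Lemma 5, the $Y$-names in its body and core determine $t'$, so these clauses were added in distinct steps. ∎

If $\varphi$ is unsatisfiable, then $A\to\bot\mathrel{\hat\in}\mathcal S_q$ at the end of every finished run, by definition or by Lemma 2. Lemma 6 with $t=0$ proves part 1.

### C.2 The Upper Bound

Let $a$ satisfy $\varphi$, and let

$$I=\{j\mid a_j=1\},\qquad Z=\{M_1,\dots,M_n\}\cup\{Q_j\mid j\in I\}.$$

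For $1\le i\le n$ and $d\in I\cup\{\infty\}$, let $v_{i,d}$ be the context with core $\{M_i\}\cup\{Q_j\mid j\in I,\ j\ge d\}$. We give each context an *envelope* containing its core.

- $\mathrm{env}(q)=\{A\}$.
- For $d\in I$, the set $\mathrm{env}(v_{i,d})$ consists of $M_i$, $W$, all $Q_j$, the $Y$-names spelling the prefix $a_1\dots a_{d-1}0$, and all $Y_j^b$ with $j>d$.
- The set $\mathrm{env}(v_{i,\infty})$ consists of $M_i$, all $Q_j$, and all $Y_j^b$.

Let $i^+$ be the least element of $I$ above $i$, or $\infty$ if there is none. Put $e(q)=0^+$ and

$$
e(v_{i,d})=\begin{cases}d&\text{if }d<i,\\ i^+&\text{if }d=i,\\ \infty&\text{if }d>i.\end{cases}
$$

**Lemma 7.** *For each of these contexts $u$ and each $l$,*

1. *$\mathrm{nxt}_l(\mathrm{core}_u)\cap Z$ is the core of $v_{l,e(u)}$, and*
2. *$\mathrm{env}(u)$ is not final, and $\mathrm{nxt}_l(\mathrm{env}(u))\subseteq\mathrm{env}(v_{l,e(u)})$.*

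*Proof.* The closure of $\mathrm{core}_q$ contains all $P_j$. By (8) and (9), the closure of the core of $v_{i,d}$ contains exactly the $P_j$ with $j\ge d$ if $d<i$, those with $j>i$ if $d=i$, and none if $d>i$. This proves part 1. For part 2, let $J=\mathrm{cl}(\mathrm{env}(u))$.

Assume $d<i$. The first $d$ bits are copied, so the $X$-names of $J$ at these positions spell exactly $a_1\dots a_{d-1}0$. This gives the inclusion, and $X_d^1\notin J$ shows that the envelope is not final.

Assume $d=i$, or $u=q$ and $i=0$. The $X$-names of $J$ spell exactly $a_1\dots a_i0\dots0$. If $e=i^+$ is finite, this string begins with $a_1\dots a_{e-1}0$, and we conclude as before. Otherwise the string is $a$, so $V\notin J$. The envelope is then not final and does not pass $W$, as required.

Assume $d>i$. If $d=\infty$, then $W\notin J$. Otherwise $Y_d^1\notin J$, so $G_d\notin J$. In both cases $G_n\notin J$, and again the envelope is not final and does not pass $W$. ∎

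Consider a standard run with $\sigma_Z$. We show by induction that it uses only the contexts above, that bodies in $u$ lie within $\mathrm{env}(u)$, and that no clause has head $\bot$.

Core, Hyper, and Elim preserve these properties by Lemmas 1 and 7(2), and Pred never applies. When Succ is applied to $u$ and $f_l$, Core and Hyper are exhausted, so $K_1=\mathrm{nxt}_l(\mathrm{core}_u)$. The strategy thus returns $v_{l,e(u)}$. Moreover, $K_2\subseteq\mathrm{nxt}_l(\mathrm{env}(u))$, which lies within the envelope of that context.

It remains to count clauses. In $q$, all bodies are empty. Each other context has exactly one marker, which is in its core. Hence:

- each received name has one clause;
- all $L_j$ and $R_j$ are derived with the empty body;
- each $X_j^b$ and each $G_j$ is derived with at most one body;
- $V$ is derived with at most $m$ bodies;
- the body for $P_j$ is empty or a single $Q_l$.

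A head containing $f_l(x)$ has the empty body, inherits its body from some $X_j^b$ or $P_j$, or combines the bodies of $G_n$ and $V$. The number of clauses is therefore polynomial, and Lemma 3 completes the proof. ∎

## D Proof of Corollary 1

For $n\ge2$, let $\varphi$ consist of $n$ unit clauses whose only model is $a=10\dots0=2^{n-1}$. Then $N=\Theta(n)$, and $\mathrm{proj}$ is polynomial by Theorem 2. Since $A$ is satisfiable, finished runs end in saturated structures. We again ignore the $P_j$ and $Q_j$.

With the eager strategy, all bodies are empty, because inductively $K_1=K_2$ at each Succ step. Suppose that a context has core $H_t$ with $t<a$. Neither $H_t$ nor $H_{t+1}$ is fatal. By Lemmas 1 and 2, the context has a successor that offers $H_{t+1}$ and whose core is contained in $H_{t+1}$. No H1 axiom derives a name of $H_{t+1}$, so by Lemma 1 this core equals $H_{t+1}$. The run thus creates at least $2^{n-1}$ contexts.

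With the cautious strategy, a standard run directs every $f_i$-edge to the context $v_i$ with core $\{M_i\}$. Neither $\{A\}$ nor any $\{M_j\}$ is fatal. Lemma 2 applied to $q$ shows that all $v_j$ exist and that $v_n$ offers $W$ and each $Y_j^0$. Applied to $v_j$, it shows that $v_n$ offers $Y_j^1$.

Hence $v_n$ offers the fatal set $H_{a+1}$, which contains its core. By Lemmas 2 and 6, the run has at least $2^{n-1}-1$ steps. ∎

## E Proof of Corollary 2

Assume P = NP. A run with $s$ steps has a description of size polynomial in $N+s$, which can be checked in polynomial time. Whether some rule applies to its last structure is an NP question. For $s=0,1,2,\dots$, we can therefore test in polynomial time whether a finished run with $s$ steps exists, and construct one if so. By Lemmas 1 and 2, it answers the query correctly. Thus 1 implies 2, and 2 implies 3 because $\mathrm{opt}\le\mathrm{proj}$.

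Assume 3, and let $p$ be a polynomial that bounds $\mathrm{proj}$ in Theorem 2(2). Run the algorithm on $\mathcal O_\varphi$ for the time that it would need if $\mathrm{proj}\le p(N)$. Then $\varphi$ is satisfiable if and only if the algorithm stops in time and reports that $A$ is satisfiable. Hence P = NP.

The same argument turns a time bound of $O(2^{\varepsilon N})$ into a satisfiability test running in time $2^{O(\varepsilon(n+m))}$, up to polynomial factors. ETH implies that there is a $\gamma>0$ such that 3-SAT cannot be decided in time $O(2^{\gamma(n+m)})$ (Impagliazzo, Paturi, and Zane 2001). This excludes all sufficiently small $\varepsilon$. ∎

## F Proof of Theorem 3

The algorithm tracks small sets of names, as the $h^m$ heuristics do in planning (Haslum and Geffner 2000). Its analysis uses the argument that turns a $k$-term DNF into a $k$-CNF (Pitt and Valiant 1988).

Let $\Pi$ consist of the maps $\mathrm{nxt}_f$ and the map that sends final sets to $\{\bot\}$ and all other sets to $\emptyset$. These maps are monotone. They are computable in polynomial time because the ontology is forward. Name $A$ is unsatisfiable if and only if some sequence of them leads from $\{A\}$ to $\{\bot\}$.

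For $\pi\in\Pi$ and a set $J$, we say that a family $\mathcal F$ of sets *supports* $(\pi,J)$ if $\emptyset\in\mathcal F$ and

$$
J\subseteq\pi\bigl(\{B\mid F\cup\{B\}\in\mathcal F\}\bigr)\quad\text{for each }F\in\mathcal F\text{ with }|F|<k.\tag{10}
$$

The algorithm starts with $\mathcal M=\{\emptyset,\{A\}\}$. For as long as possible, it adds to $\mathcal M$ a new set $J$ with $|J|\le k$ such that some subfamily of $\mathcal M$ supports some $(\pi,J)$. It accepts if and only if $\{\bot\}$ is never added.

To test for a supporting subfamily, start with $\mathcal F=\mathcal M$, delete sets that violate (10) until none does, and check whether $\emptyset$ remains. By monotonicity, no member of a supporting subfamily is ever deleted. The running time is therefore $N^{O(k)}$.

Assume that $A$ is unsatisfiable. If $\mathcal M$ contains all subsets of a set $H$ that have size at most $k$, then these subsets support $(\pi,J)$ for every $J\subseteq\pi(H)$. By induction, the final $\mathcal M$ contains all subsets of size at most $k$ of each set reachable from $\{A\}$. In particular it contains $\{\bot\}$, so the algorithm rejects.

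Now assume a saturated structure as in the theorem. Let $O_1,\dots,O_k$ be the sets of names offered by its contexts, with repetitions if there are fewer than $k$. By Lemma 2, no $O_i$ is final, and each $\pi(O_i)$ is contained in some $O_{i'}$. We claim that every member of $\mathcal M$ is contained in some $O_i$. This holds initially because $q$ offers $A$.

Suppose that the claim first fails when $J$ is added, with $\mathcal F$ supporting $(\pi,J)$. Then $J\not\subseteq\pi(O_i)$ for each $i$. By (10) and monotonicity, no set $\{B\mid F\cup\{B\}\in\mathcal F\}$ with $F\in\mathcal F$ and $|F|<k$ is contained in any $O_i$.

Starting from $F_0=\emptyset$, we can thus choose for $i=1,\dots,k$ a name $B_i\notin O_i$ such that $F_i=F_{i-1}\cup\{B_i\}$ belongs to $\mathcal F$. But then $F_k$ is an earlier member of $\mathcal M$ that is contained in no $O_i$, which is a contradiction. Hence $\{\bot\}$ is never added, and the algorithm accepts. ∎
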